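\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{D_{\rm KL}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}

\title{A One-Lemma Proof of the Convergence Rate of the\\ Multiplicative Gradient Method for PET-Type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Zhao's theorem that the multiplicative gradient (MG) method for PET-type problems has objective gap at most $\KL(x^*,x^0)/(t+1)$, at both the last and the averaged iterate. The proof treats all the iterations at once, by applying $\ln z\le z-1$ to one random variable whose mean is at most one. The resulting inequality holds for an arbitrary comparison point, and its case $t=0$ already shows that the method is monotone and fixes every optimal solution. We therefore need no KKT conditions, no separate ascent argument and no Lyapunov recursion.
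\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}
f^*:={\max}_{x\in\Delta_n}\;\Big\{f(x):=\textstyle\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}, \tag{P}\label{eq:P}
\end{equation}
in which $\Delta_n:=\{x\in\bbR^n: x\ge0,\ \sum_i x_i=1\}$, the weights $p_j$ are positive and sum to one, and each vector $a_j=(a_{j1},\ldots,a_{jn})^\top$ is nonnegative and nonzero. Nothing else is assumed about the data. The objective is finite and concave on
\[
\calD:=\{x\in\Delta_n:\ a_j^\top x>0\ \text{ for all } j\in[m]\}.
\]
Since $\exp(f)$ is continuous on $\Delta_n$ and positive at its center, the set $\calX^*$ of optimal solutions is a nonempty subset of $\calD$.

\subsection{Applications}

Problem~\eqref{eq:P} takes its name from maximum-likelihood reconstruction in positron emission tomography (PET)~\cite{VSK}. There $x_i$ is the share of emissions that come from voxel $i$, $a_{ji}$ is the probability that such an emission is recorded in bin $j$, and $p_j$ is the observed share of counts in that bin. Estimating the weights of a mixture and computing a log-optimal portfolio~\cite{Cover} lead to the same problem.

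\subsection{The Multiplicative Gradient (MG) Method}

One step of the MG method sends $u\in\calD$ to the point $u^+$ given by
\begin{equation}
u_i^+:=u_i\nabla_i f(u)=\sum_{j=1}^m w_{ij},\qquad\text{where}\quad w_{ij}:=\frac{p_ja_{ji}u_i}{a_j^\top u}. \label{eq:MG}
\end{equation}
Because $\sum_i w_{ij}=p_j$, the array $(w_{ij})$ is a probability distribution with marginals $u^+$ and $p$. Moreover $u^+\in\calD$: for each $j$ there is an $i$ with $a_{ji}u_i>0$, and then $a_{ji}u_i^+>0$. The method starts from some $x^0\in\calD$, usually with positive entries, and sets $x^{k+1}:=(x^k)^+$. Thus
\begin{equation}
x_i^{t+1}=x_i^0\prod_{k=0}^t\nabla_i f(x^k),\qquad\forall\, i\in[n],\ t\ge0. \label{eq:product}
\end{equation}

\subsection{Motivation}

The asymptotic convergence of the MG method is classical~\cite{Cover,CT,VSK,Iusem}. Zhao~\cite[Theorem~1]{Zhao} established the explicit rates restated in Theorem~\ref{thm:main} below. That proof rests on three lemmas, each with its own argument. The KKT conditions give $\nabla_i f(x^*)=1$ on the support of $x^*$. Jensen's inequality over $i$ gives Cover's ascent inequality~\cite{Cover}. Jensen's inequality over $j$ gives $f^*-f(x)\le\sum_i x_i^*\ln\nabla_i f(x)$. The last bound is then turned into a recursion for the Kullback--Leibler (KL) divergence between $x^*$ and $x^k$, and the recursion is telescoped. The recent regularized analysis of Modrzyk, Bretin and Maxim~\cite{MBM} follows the same plan.

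Several other routes to an $O(1/t)$ rate are known. Under a normalization of the data, Iusem~\cite[Lemma~2.2]{Iusem} had obtained a similar recursion from the joint convexity of the KL divergence (we rely here on the accounts in~\cite[Remark~2]{Zhao} and~\cite{LCL}). Lin, Cheng and Li~\cite{LCL} and Zhao~\cite{ZhaoGMG} use the convexity of $\ln\nabla_i f$, as Cohen et al.~\cite{CCLY} did for D-optimal design. For~\eqref{eq:P} this is short, but it gives the bound $\ln(n)/(t+1)$ for the averaged iterate only. Aubin-Frankowski, Korba and L\'eger~\cite{AKL} and Chu and Li~\cite{CL} identify the method with mirror descent on a surrogate objective, and then appeal to the theory of relative smoothness. Among the proofs of the full theorem that we know, that of~\cite{Zhao} is the simplest, so we take it as the benchmark.

\subsection{Contributions}

The simplification has two parts.
\begin{enumerate}[label=\roman*)]
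\item We bound the sum of all the objective gaps by a single expectation (Lemma~\ref{lem:main}). The only information used about the trajectory is that the products in~\eqref{eq:product} sum to one. This replaces the gap lemma, the recursion and the telescoping.
\item We observe that this bound, taken at $t=0$, supplies the two remaining facts: the method is monotone, and optimal solutions are fixed points. The KKT lemma and the separate proof of Cover's inequality are no longer needed.
\end{enumerate}

\section{Convergence Rate Analysis}

For $y,x\in\Delta_n$ we write
\[
\KL(y,x):=\textstyle\sum_{i:\,y_i>0}y_i\ln(y_i/x_i),
\]
which is $+\infty$ if $x_i=0<y_i$ for some $i$. Recall that $\KL(y,x)\ge0$, with equality only if $y=x$. (Indeed, $\ln z\le z-1$ gives $-\KL(y,x)\le\sum_{i:\,y_i>0}(x_i-y_i)\le0$. Equality forces $x_i=y_i$ whenever $y_i>0$, and hence $x=y$.)

\begin{theorem}[{Zhao~\cite[Theorem~1]{Zhao}}]\label{thm:main}
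Run the MG method from any $x^0\in\Delta_n$ with positive entries, and put $\bar x^t:=\frac1{t+1}\sum_{k=0}^t x^k$. The following bounds hold for every $x^*\in\calX^*$ and every $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Non-ergodic rate: $f^*-f(x^t)\le \KL(x^*,x^0)/(t+1)$.
\item Ergodic rate: $f^*-f(\bar x^t)\le \KL(x^*,x^0)/(t+1)$.
\end{enumerate}
\end{theorem}

The data-independent rates are an immediate consequence.

\begin{corollary}[{\cite[Corollary~1]{Zhao}}]
Both gaps in Theorem~\ref{thm:main} are at most $\ln(1/x^0_{\min})/(t+1)$, where $x^0_{\min}:=\min_i x_i^0$. For the uniform starting point this equals $\ln(n)/(t+1)$.
\end{corollary}

\begin{proof}
Every ratio $x_i^*/x_i^0$ is at most $1/x^0_{\min}$, so $\KL(x^*,x^0)\le\ln(1/x^0_{\min})$.
\end{proof}

Our only lemma compares the iterates with a point $u$ that need not be optimal.

\begin{lemma}\label{lem:main}
For all $u,x^0\in\calD$ and $t\ge0$, the MG iterates started at $x^0$ satisfy
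\begin{equation}
\sum_{k=0}^t\Big[f(u)+\KL(u^+,u)-f(x^k)\Big]\le\KL(u^+,x^0). \label{eq:main}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite, so that $u_i^+>0$ implies both $u_i>0$ and $x_i^0>0$. Draw an index $I$ from the distribution $u^+$. Given $I=i$, draw $J_0,\ldots,J_t$ independently, each equal to $j$ with probability $w_{ij}/u_i^+$, where $w_{ij}$ is as in~\eqref{eq:MG}. Each pair $(I,J_k)$ then has distribution $w$, so each $J_k$ has distribution $p$. Consider the positive random variable
\[
Z:=\frac{x_I^0}{u_I^+}\,\prod_{k=0}^t\bigg(\frac{u_I^+}{u_I}\cdot\frac{a_{J_k}^\top u}{a_{J_k}^\top x^k}\bigg).
\]
Given $I=i$, the factors in parentheses are independent, and the $k$-th has mean $\sum_j p_ja_{ji}/(a_j^\top x^k)=\nabla_i f(x^k)$. Hence, by~\eqref{eq:product},
\[
\bbE[Z]=\sum_{i:\,u_i^+>0}x_i^0\prod_{k=0}^t\nabla_i f(x^k)=\sum_{i:\,u_i^+>0}x_i^{t+1}\le1.
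\]
Using $\ln Z\le Z-1$, and then $I\sim u^+$ and $J_k\sim p$, we obtain
\[
0\ge\bbE[\ln Z]=-\KL(u^+,x^0)+\sum_{k=0}^t\Big[\KL(u^+,u)+f(u)-f(x^k)\Big]. \qedhere
\]
\end{proof}

The theorem now follows from two substitutions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First apply Lemma~\ref{lem:main} with $t=0$ and with $u^+$ as the starting point. The right-hand side vanishes, leaving
\begin{equation}
f(u)+\KL(u^+,u)\le f(u^+),\qquad\forall\,u\in\calD. \label{eq:ascent}
\end{equation}
So an MG step never decreases $f$. At $u=x^*$ it cannot increase $f$ either, so $\KL(u^+,u)=0$, that is, $(x^*)^+=x^*$. Lemma~\ref{lem:main} with $u=x^*$ and the given $x^0$ therefore reads
\begin{equation}
f^*-\frac1{t+1}\sum_{k=0}^t f(x^k)\le\frac{\KL(x^*,x^0)}{t+1}. \label{eq:average}
\end{equation}
The average in~\eqref{eq:average} is at most $f(x^t)$ by monotonicity, and at most $f(\bar x^t)$ by concavity. This proves (i) and (ii).
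\end{proof}

\begin{remark}[Where $Z$ comes from]
Sum~\eqref{eq:product} over $i$ and multiply out the gradients:
\[
1=\sum_{i,\,j_0,\ldots,j_t}x_i^0\prod_{k=0}^t\frac{p_{j_k}a_{j_ki}}{a_{j_k}^\top x^k}.
\]
A run of the MG method thus defines a probability distribution on tuples consisting of one voxel and $t+1$ bins. The point $u$ defines a second one, the law of $(I,J_0,\ldots,J_t)$. The variable $Z$ is the likelihood ratio of the first to the second, and the slack in~\eqref{eq:main} is exactly the KL divergence of the second from the first.
\end{remark}

\begin{remark}[Relation to earlier work]
The array $(w_{ij})$ is the usual E-step of the EM algorithm~\cite{VSK}, and~\eqref{eq:ascent} is Cover's inequality~\cite[Theorem~1]{Cover}. The product formula~\eqref{eq:product} is used, in logarithmic form, in~\cite{CCLY,LCL}. Expanding a product of sums into a sum over index sequences is familiar from universal portfolios~\cite{CO}, and bounding $\bbE[\ln Z]$ for a likelihood ratio is the standard change-of-measure argument. Inequality~\eqref{eq:main} itself can also be derived by combining the three- and four-point properties of Csisz\'ar and Tusn\'ady~\cite{CT} and summing over the iterations, so we do not claim it as a new estimate. What is new, as far as we know, is its direct proof for the whole trajectory and its use as the sole ingredient of Theorem~\ref{thm:main}.
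\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{VSK}
Y.~Vardi, L.~A. Shepp, and L.~Kaufman, ``A statistical model for positron emission tomography,'' \emph{J. Amer. Stat. Assoc.}, vol.~80, no.~389, pp.~8--20, 1985.

\bibitem{Cover}
T.~M. Cover, ``An algorithm for maximizing expected log investment return,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~2, pp.~369--373, 1984.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Stat. Decis.}, Supplement Issue~1, pp.~205--237, 1984.

\bibitem{Iusem}
A.~N. Iusem, ``A short convergence proof of the EM algorithm for a specific Poisson model,'' \emph{Rev. Bras. Probab. Estat.}, vol.~6, no.~1, pp.~57--67, 1992.

\bibitem{Zhao}
R.~Zhao, ``Convergence rate analysis of the multiplicative gradient method for PET-type problems,'' arXiv:2109.05601, 2021.

\bibitem{MBM}
T.~Modrzyk, E.~Bretin, and V.~Maxim, ``Right Bregman proximal gradient with application to Poisson inverse problems,'' arXiv:2610.06579, 2026.

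\bibitem{LCL}
C.-M. Lin, H.-C. Cheng, and Y.-H. Li, ``Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis,'' arXiv:2110.00747, 2021.

\bibitem{ZhaoGMG}
R.~Zhao, ``The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones,'' arXiv:2207.13198, 2022.

\bibitem{CCLY}
M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang, ``A near-optimal algorithm for approximating the John ellipsoid,'' in \emph{Proc. COLT}, 2019.

\bibitem{AKL}
P.-C. Aubin-Frankowski, A.~Korba, and F.~L\'eger, ``Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM,'' in \emph{Proc. NeurIPS}, pp.~17263--17275, 2022.

\bibitem{CL}
C.-N. Chu and Y.-H. Li, ``Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework,'' arXiv:2610.16335, 2026.

\bibitem{CO}
T.~M. Cover and E.~Ordentlich, ``Universal portfolios with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~2, pp.~348--363, 1996.

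\end{thebibliography}

\end{document}
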